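# Exact Minimax Risk of Binary Classification under Local Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Local label differential privacy lets each user randomize a label while the features stay public. We determine the exact asymptotics of the minimax excess risk in this model, for a $\beta$-Hölder regression function on $[0,1]^p$, a margin exponent $\gamma$ and an arbitrary feature distribution. The upper and lower bounds of Xu et al. (2023) for this problem have different exponents. We prove that: (1) over all locally private mechanisms, including interactive ones, the minimax risk is $(C^*+o(1))(n\kappa_\epsilon^2)^{-\beta(\gamma+1)/(\beta(\gamma+2)+p)}$ whenever $n\kappa_\epsilon^2\to\infty$, where $\kappa_\epsilon=\tanh(\epsilon/2)$ and $C^*$ is given by a variational formula free of $\epsilon$; (2) randomized response followed by a single ReLU network classifier attains $C^*$ without knowing the smoothness or the margin; (3) any other label channel has the same constant, with $\kappa_\epsilon^2$ replaced by its Fisher information. The sharp constant appears to be new even without privacy.

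## 1 Introduction

In many learning problems only the labels are sensitive. Label differential privacy (Chaudhuri & Hsu, 2011; Ghazi et al., 2021) formalizes this situation. In its local version, users perturb their own labels, most simply by the randomized response (RR) of Warner (1965). The basic statistical question is how much accuracy this costs.

Xu et al. (2023) studied the question for deep network classifiers under Hölder smoothness and the margin condition of Tsybakov (2004). Their main theorem places the worst-case excess risk of a least squares network between constant multiples of

$$
\Big(\frac1{n\kappa_\epsilon^2}\Big)^{r}\quad\text{and}\quad\Big(\frac{\log n}{n\kappa_\epsilon^2}\Big)^{\frac{\beta(\gamma+1)}{\beta(\gamma+2)+p+p\gamma/2}},\qquad\text{where } r=\frac{\beta(\gamma+1)}{\beta(\gamma+2)+p}. \tag{1}
$$

Without privacy, the optimal order $n^{-r}$ is due to Audibert & Tsybakov (2007). Hinge loss networks reach it up to logarithms (Kim et al., 2021; Zhang et al., 2025). Zhao et al. (2025) found the label-private rates when the feature density is bounded below. Recent work gives tight orders for label-private convex optimization (Chua et al., 2026), and removes logarithms for VC classes (Hanneke et al., 2026) and for network regression (Nagler, 2026).

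All these results leave a constant factor undetermined. For fixed $\epsilon$, however, the whole cost of privacy is a constant factor, so rates can neither measure it nor rank two mechanisms. Sharp constants are known for quadratic estimation (Pinsker, 1980; Donoho & Johnstone, 1998), for private discrete distribution estimation (Ye & Barg, 2019), and for classification on a finite set without a margin condition (Kontorovich & Pinelis, 2019). We know of none for the problem in (1).

This paper replaces (1) by an asymptotic equality and attains it adaptively. The argument follows the compound decision principle of Robbins (1951), which Zhang (2005) used for sharp adaptation in wavelet estimation. The difficulty is that a Hölder ball with an arbitrary design does not split into independent coordinates. We show that at a suitable scale almost every block is of one of two kinds. On a *flat* block, the regression function can be detached from its neighbours at almost no cost in smoothness. On a *steep* block, its sign has a very short description. Only flat blocks contribute to the risk, and they behave like independent Gaussian problems.

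Section 2 sets up the model. Section 3 defines the constant and gives the lower bound. Section 4 constructs the classifier and states the main theorem. The proofs are in the Appendix.

### 1.1 Notation

Let $U=[0,1]^p$, let $\lambda$ be Lebesgue measure, and put $d=\beta(\gamma+2)+p$ and $\rho=p/\beta$. For a finite measure $\nu$, write $\nu(g)=\int g\,d\nu$ and $|\nu|=\nu(1)$. We set $\operatorname{sign}(0)=1$, $g_\pm=\max(\pm g,0)$ and $\operatorname{clip}(t)=\max(-1,\min(t,1))$. The constant $C$ may change from line to line.

## 2 Preliminaries

### 2.1 Binary Classification

Let $(X_i,Y_i)_{i\le n}$ be i.i.d. copies of $(X,Y)\in U\times\{-1,1\}$. Let $\mu$ be the law of $X$, let $\eta(x)=\mathbb P(Y=1\mid X=x)$, and put $m=2\eta-1$. The Bayes rule is $f^*=\operatorname{sign}m$. With $R(f)=\mathbb P(\operatorname{sign}f(X)\ne Y)$, the excess risk is

$$D(f)=R(f)-R(f^*)=\int|m|\,\mathbf 1\{\operatorname{sign}f\ne f^*\}\,d\mu .$$

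**Assumption 1.** For some $c,\gamma\in(0,\infty)$, we have $\mu\{|m|\le t\}\le ct^\gamma$ for all $t\in[0,1)$.

This assumption forces $\|m\|_\infty\ge t_0:=\min(1,c^{-1/\gamma})$.

### 2.2 Deep Neural Network and Function Class

Let $\mathcal F^{NN}(L_n,P_n)$ be the class of ReLU networks with at most $L_n$ layers and $P_n$ nonzero parameters, whose parameters and values on $U$ lie in $[-1,1]$.

For $\beta>0$, put $k=\lceil\beta\rceil-1$, $\alpha=\beta-k$, and

$$\|g\|_k=\max_{|s|\le k}\|\partial^sg\|_\infty,\qquad [g]_\beta=\max_{|s|=k}\sup_{x\ne y}\frac{|\partial^sg(x)-\partial^sg(y)|}{\|x-y\|_2^\alpha}.$$

The class $\mathcal P=\mathcal P(\beta,\gamma,M,c)$, assumed nonempty, consists of the laws that satisfy Assumption 1 with some $\eta:U\to[0,1]$ obeying $\|\eta\|_k+[\eta]_\beta\le M$.

For noninteger $\beta$ this is the class of Xu et al. For integer $\beta$ they take $k=\beta$, whereas we follow the usual convention. Their ball then lies in ours with radius $(1+\sqrt p)M$, so our upper bounds still apply to it.

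### 2.3 Local Label Differential Privacy

A *channel* is a pair of densities $q_+,q_-$. Each user independently releases a draw from the density matching their label. RR is the channel that releases $\widetilde Y=Y$ with probability $\theta=e^\epsilon/(1+e^\epsilon)$, and $\widetilde Y=-Y$ otherwise. Put $\kappa_\epsilon=2\theta-1$, with $\kappa_\infty=1$.

**Definition 1.** A mechanism is *$\epsilon$-locally label private* if, given all features $x$ and labels $y$, its transcript $t$ has a density $\prod_iq_i(t\mid x,y_i)$ with $0\le q_i(t\mid x,y_i)\le e^\epsilon q_i(t\mid x,-y_i)$.

This covers interactive protocols in which each message depends on the features, earlier messages and the speaker's own label: group the factors by speaker. Define

$$\mathcal R(n,\epsilon)=\inf\ \sup_{\mathcal P}\ \mathbb E D(\widehat f),$$

where the infimum runs over these mechanisms and over all randomized classifiers based on the features and the transcript.

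## 3 Differentially Private Learning

### 3.1 Effect of the Privacy Mechanism

For a channel, define

$$\bar q=\frac{q_++q_-}2,\qquad S=\frac{q_+-q_-}{q_++q_-},\qquad I=\int S^2\bar q,\qquad N=nI .$$

Here $I$ is the Fisher information about $m$ at $m=0$, and $N$ is the effective sample size. Let $S_i\in[-1,1]$ be $S$ evaluated at the $i$th output. For RR, $S_i=\kappa_\epsilon\widetilde Y_i$ and $I=\kappa_\epsilon^2$.

**Lemma 1.** *Given $X$, the output has density $(1+m(X)S)\bar q$. Moreover, $\mathbb E[S\mid X]=Im(X)$ and $|\mathbb E[S^2\mid X]-I|\le I|m(X)|$.*

The next fact is due to Kairouz et al. (2014).

**Lemma 2.** *The transcript of any $\epsilon$-locally label private mechanism can be simulated from the features and the RR labels.*

### 3.2 Selection among Classifiers

We use the standard selection bound under the margin condition (see Tsybakov, 2004; Lecué, 2007), with the dependence on the channel made explicit.

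**Lemma 3.** *Let $\widehat f$ maximize $\sum_{i\le n'}S_i\operatorname{sign}f(X_i)$ over a fixed finite set $\mathcal S$. Under Assumption 1, for $\vartheta\in(0,1]$,*

$$\mathbb ED(\widehat f)\le(1+\vartheta)\min_{f\in\mathcal S}D(f)+C_{\vartheta,c,\gamma}\Big(\frac{1+\log|\mathcal S|}{n'I}\Big)^{\frac{\gamma+1}{\gamma+2}}.$$

### 3.3 The Minimax Constant

The constant has a statistical factor and a geometric factor. The first comes from a Gaussian problem on one block.

Let $\mathcal G$ consist of the functions $g\in C^k(\mathbb R^p)$ that vanish outside $(0,1)^p$ and satisfy

$$[g]_\beta\le1,\qquad |\partial^sg(u)|\le\tfrac12\operatorname{dist}(u,\partial U)^\alpha\quad\text{for } |s|=k.$$

This set is compact in the uniform norm, and its members are bounded by 1. A *prior* $\Lambda$ is the law of a pair $(\nu,g)$, where $g\in\mathcal G$ and $\nu$ is a measure on $U$ with $|\nu|\le w$ for some constant $w$. Measures carry the weak topology.

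Enumerate the monomials as $\phi_1,\phi_2,\dots$. Given $(\nu,g)$, let $(Z_j)$ be Gaussian with means $\nu(\phi_jg)$ and covariances $\nu(\phi_j\phi_{j'})$. The observation is $O=(\nu(\phi_j),Z_j)_{j\ge1}$. Thus one sees the design $\nu$, and sees $g$ in white noise. Define

$$B(\Lambda)=\inf_\psi\mathbb E\int|g(u)|\,\mathbf 1\{\psi(u,O)g(u)\le0\}\,\nu(du),\qquad c(\Lambda)=\sup_{t>0}\frac{\mathbb E\,\nu\{|g|\le t\}}{t^\gamma},$$

where $\psi$ ranges over measurable real functions. The statistical factor is

$$K=K(\beta,\gamma,p)=\sup_{0<c(\Lambda)<\infty}\frac{B(\Lambda)}{c(\Lambda)^{1-r}}.$$

Call $\eta_0:U\to[0,1]$ *admissible* if $\|\eta_0\|_k+[\eta_0]_\beta\le M$ and $\|2\eta_0-1\|_\infty\ge t_0$. The geometric factor and the minimax constant are

$$\Gamma=\sup_{\eta_0\text{ admissible}}\lambda\{\eta_0=\tfrac12\}\,\big(2M-2\|\eta_0\|_k\big)^{\rho},\qquad C^*=K\,c^{1-r}\,\Gamma^{r}.$$

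A smooth bump shows that $\Gamma>0$ for all sufficiently large $M$. If $\beta\le1$ and $2M-1\ge t_0$, then

$$\Gamma=(2M-1)^\rho-2^{-p}\lambda\{\|x\|_2\le1\}\,t_0^\rho .$$

Indeed, an admissible function that takes the value $1/2$ has $\|\eta_0\|_0\ge1/2$. It therefore avoids $1/2$ on a ball of radius $(t_0/(2M-1))^{1/\beta}$ centred in $U$. This ball removes the least volume when centred at a corner, and $2\eta_0-1=-(t_0-(2M-1)\|x\|_2^\beta)_+$ attains the bound.

**Theorem 1.** *Along any sequence of sample sizes and channels with $N\to\infty$,*

$$\liminf\ N^r\inf_{\widehat f}\sup_{\mathcal P}\mathbb ED(\widehat f)\ge C^*.$$

## 4 Deep Learning with Local Label Differential Privacy

The classifier applies one small network $\psi$ to summary statistics of each block. It corrects the result on a small region by a dyadic tree, in the spirit of Scott & Nowak (2006). Validation then makes all remaining choices.

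A *configuration* $\mathfrak a$ consists of:

- rationals $\vartheta\in(0,1/4)$ and $\zeta>0$, and integers $k',A\ge0$;
- powers of two $b\le1/4$ and $\ell\ge1/b$;
- a ReLU network $\psi(u,O)$ with rational weights that reads finitely many coordinates of $O$.

Fix an enumeration of the configurations and put $T=\lceil\log N\rceil$. An *index* is a tuple $(\mathfrak a,h,\beta',\omega)$. Here $\mathfrak a$ is one of the first $T$ configurations, and its constant $C_{\mathfrak a}$ in Lemma 4 below is at most $T$. The number $h\in[1/N,1/\ell]$ is a power of two, $\beta'\in\{1/T,2/T,\dots,T\}$, and $\omega\in\{jh/\lceil N\rceil:1\le j\le\lceil N\rceil\}$.

Given an index, consider the dyadic subcubes $Q=x_Q+h_Q[0,1)^p$ of $[\omega-1,\omega+1)^p\supset U$. Those of side $h$ are *cells*, and those of side $H=\ell h$ are *blocks*. The *core* of a block is $Q^\circ=x_Q+H[b,1-b)^p$. Split the sample into three consecutive parts, of sizes $n_1=n-n_2-n_3$, $n_2=\lceil\vartheta n\rceil$ and $n_3=\lceil n/T\rceil$.

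**Step 1 (local rule).** Put $\delta=H^{\beta'}$. For each block $Q$, let $u_i=(X_i-x_Q)/H$ and

$$\widehat O_Q=\Big(I\delta^2\sum_i\phi_j(u_i),\ \ \delta\sum_i\phi_j(u_i)S_i\Big)_{j\ge1}.$$

The sums run over first-part observations in $Q^\circ$, and the entries are truncated to $[-N,N]$. On $Q$, set $F_{\rm loc}(x)=\psi((x-x_Q)/H,\widehat O_Q)$.

**Step 2 (correction).** A *code* is a dyadic partition tree with at most $1+\zeta h^{-p}$ nodes, all of side at least $h$. Each node carries integers $z_{Q,s}\in[-A,A]$, which define the polynomial

$$P_Q(x)=P_{\operatorname{parent}(Q)}(x)+h_Q^{\beta'}\sum_{|s|\le k'}z_{Q,s}\Big(\frac{x-x_Q}{h_Q}\Big)^s.$$

The parent term is zero at the root. Each leaf $Q$ also selects one of the functions $1,-1,P_Q,F_{\rm loc}$. This defines a piecewise function $F$. Let $E_\omega$ be the set of points having a coordinate within $h/(4N)$ of $\omega+h\mathbb Z$.

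**Lemma 4.** *There is a constant $C_{\mathfrak a}$, depending only on $\mathfrak a$ and $p$, such that every code has a network $f\in\mathcal F^{NN}(C_{\mathfrak a}T,C_{\mathfrak a}Th^{-p})$ with $|f-\operatorname{clip}F|\le1/N$ on $U\setminus E_\omega$.*

The *candidate* of the index is the network, among these, that maximizes $\sum S_i\operatorname{sign}f(X_i)$ on the second part of the sample.

**Step 3 (validation).** Let $\widehat f_{nn}$ maximize the same criterion on the third part, over all candidates.

Under RR, both criteria minimize the number of disagreements with the privatized labels. The procedure uses none of $\beta,\gamma,M,c$.

**Theorem 2.** *For all $\beta,\gamma\in(0,\infty)$ and $p\ge1$, we have $0<K<\infty$. For every class $\mathcal P(\beta,\gamma,M,c)$, along any sequence of sample sizes and channels with $N\to\infty$,*

$$\sup_{\mathcal P}\mathbb E\big[R(\widehat f_{nn})-R(f^*)\big]=(C^*+o(1))N^{-r}.$$

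*Consequently, for any $\epsilon=\epsilon_n\in(0,\infty]$ with $n\kappa_\epsilon^2\to\infty$,*

$$\mathcal R(n,\epsilon)=(C^*+o(1))\Big(\frac1{n\kappa_\epsilon^2}\Big)^{\frac{\beta(\gamma+1)}{\beta(\gamma+2)+p}}, \tag{2}$$

*and RR followed by $\widehat f_{nn}$ attains (2). If $\beta$ and $\gamma$ are known, the indices may be restricted to $h^{-p}\le TN^{p/d}$. Then $\widehat f_{nn}\in\mathcal F^{NN}(T^2,T^3N^{p/d})$.*

Theorem 2 closes the gaps in (1) in the exponent, the logarithm and the constant. It gives consistency whenever $n\epsilon^2\to\infty$. It also turns the price of privacy into an explicit number.

**Corollary 1.** *Let $\Gamma>0$ and fix $\epsilon\in(0,\infty)$. Then $\mathcal R(n,\epsilon)/\mathcal R(n,\infty)\to\kappa_\epsilon^{-2r}$. The Laplace mechanism $Y+\operatorname{Lap}(2/\epsilon)$ has*

$$I=\kappa_\epsilon-e^{-\epsilon/2}\arctan\sinh(\epsilon/2),$$

*and asymptotically needs $\kappa_\epsilon^2/I$ times as many users as RR to reach the same minimax risk. At $\epsilon=1$ this factor is about $1.25$.*

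We do not have a closed form for $K$ or a rate for the $o(1)$ term. Also, $\widehat f_{nn}$ is found by exhaustive search and is not the least squares network of Xu et al. Least squares does reach the exponent $r$ once the labels are centred and the output range is shrunk. The proof uses a clipped approximant, as in the hinge loss analysis of Kim et al. (2021).

**Proposition 1.** *Under RR, let $n\ge3$ and suppose $\delta=(\log^3n/N)^{\beta/d}\le1$. For suitable $L_n\asymp\log n$ and $P_n\asymp\delta^{-\rho}\log n$, every minimizer $\widehat f$ of $\sum_i(\widetilde Y_i-\kappa_\epsilon\delta f(X_i))^2$ over $\mathcal F^{NN}(L_n,P_n)$ satisfies $\sup_{\mathcal P}\mathbb ED(\widehat f)\le C(\log^3n/N)^r$.*

## A Appendix

**Proof of Lemma 1:** We have $\eta q_++(1-\eta)q_-=(1+mS)\bar q$. The moment claims follow from $\int S\bar q=0$ and $|\int S^3\bar q|\le I$. □

**Proof of Lemma 2:** Suppress $t$ and $x$, and put

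$$\widetilde q_i(y)=\frac{\theta q_i(y)-(1-\theta)q_i(-y)}{2\theta-1}\ge0 .$$

The product $\prod_i\widetilde q_i(\widetilde y_i)$ is an affine combination of transcript densities, so it integrates to one. Since $\theta\widetilde q_i(y)+(1-\theta)\widetilde q_i(-y)=q_i(y)$, sampling from it at the RR labels reproduces the transcript. □

**Proof of Lemma 3:** Let $W_f=S\,(f^*(X)-\operatorname{sign}f(X))/(2I)$. By Lemma 1, $\mathbb EW_f=D(f)$, $|W_f|\le1/I$ and $\mathbb EW_f^2\le(2/I)\mu\{\operatorname{sign}f\ne f^*\}$. Moreover,

$$\mu\{\operatorname{sign}f\ne f^*\}\le\inf_{t>0}\{\max(c,1)t^\gamma+D(f)/t\}\le CD(f)^{\gamma/(\gamma+1)}.$$

Put $z=(t+\log|\mathcal S|)/(n'I)$. By Bernstein's and Young's inequalities, with probability at least $1-2e^{-t}$ all the empirical means satisfy

$$|\overline W_f-D(f)|\le C\sqrt{zD(f)^{\gamma/(\gamma+1)}}+Cz\le\tfrac\vartheta3D(f)+C_\vartheta\big(z^{\frac{\gamma+1}{\gamma+2}}+z\big).$$

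Now $\widehat f$ minimizes $\overline W_f$, and $(1+\vartheta/3)/(1-\vartheta/3)\le1+\vartheta$. In the resulting bound on $D(\widehat f)$, the term $z$ can be absorbed because $D\le1$. Integrating over $t$ proves the lemma. □

**Proof of Lemma 4:** On each cell, $F$ is either a polynomial of degree at most $k'$ or $\psi$ composed with an affine map. All coefficients are at most $N^C$ in absolute value, with $C=C(\mathfrak a,p)$.

With parameters in $[-1,1]$, multiplication by such a coefficient takes $O(T)$ doubling layers. A product of $j$ numbers in $[0,1]$ can be computed within $j^22^{-t}$ with width $6j$ and depth $(t+5)\lceil\log_2j\rceil$ (Schmidt-Hieber, 2020, Lemma A.3). Hence each cell $Q$ has a $[-1,1]$-valued network $f_Q$, of width $O(1)$ and depth $O(T)$, that is within $1/N$ of $\operatorname{clip}F$ on $Q\cap U$.

A minimum of $2p$ clipped ramps gives a $[0,1]$-valued network $G_Q$ of the same order of size, equal to 0 off $Q$ and to 1 on $Q\setminus E_\omega$. Take

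$$f=\sum_Q\big[(f_Q+G_Q-1)_+-(-f_Q+G_Q-1)_+\big].\qquad\square$$

Both theorems need some facts about Hölder functions. For a cube $Q\subset U$, put $m_Q(u)=h_Q^{-\beta}m(x_Q+h_Qu)$ for $u\in U$, so that $[m_Q]_\beta\le[m]_\beta$. Given $b$, fix a smooth $[0,1]$-valued function $\chi$ that is compactly supported in $(0,1)^p$ and equals 1 on $[b,1-b]^p$.

**Lemma 5.**

*(a) If $[g_j]_\beta$ is bounded and $g_j\to0$ in measure on $U$, then $\|g_j\|_k\to0$. Consequently, $\|g\|_k\le C(\|g\|_\infty+[g]_\beta)$.*

*(b) Take disjoint cubes $Q\subset U$ of a common side $H$. Put $\chi^*(x)=\sum_Q\chi((x-x_Q)/H)$ and $e_*=\max_Q\|m_Q\|_k$. Then $\|\chi^*m\|_k\le C_\chi e_*$, and $[\chi'm]_\beta\le[m]_\beta+C_\chi e_*$ for $\chi'\in\{\chi^*,1-\chi^*\}$.*

*(c) Let $[m]_\beta\le2M$ and $\tau\in(0,1)$. In any dyadic system, consider the cubes $Q\subset U$, of all sizes, with $\tau<\|m_Q\|_\infty<1/\tau$. Their volumes sum to at most a constant $C_\tau=C(\tau,\beta,p,M)$.*

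*(d) For each $\iota>0$ there are $\tau_0,\ell_0$ with the following property. If $[g]_\beta\le2M$, $\|g\|_\infty\ge1/\tau_0$ and $\ell\ge\ell_0$, then at most a fraction $\iota$ of the $\ell^p$ grid subcubes of $U$ contain a zero of $g$.*

**Proof:** (a) Otherwise, by Arzelà–Ascoli, a subsequence of $g_j/\|g_j\|_k$ has a $C^k$ limit of norm one that vanishes almost everywhere. This is impossible. The inequality follows by homogeneity.

(b) The first bound is Leibniz's rule. For $|s|=k$, the same rule gives

$$\partial^s(\chi'm)(x)=\chi'(x)\partial^sm(x)+\sum_QH^\alpha G_Q((x-x_Q)/H).$$

Each $G_Q$ is supported inside $(0,1)^p$ and involves only derivatives of $m_Q$ of order below $k$. It is therefore $Ce_*$-Lipschitz, and the sum has $\alpha$-Hölder constant at most $Ce_*$.

If $x$ lies in one of the cubes, the increment of the first term between $x$ and $y$ is at most

$$[m]_\beta\|x-y\|_2^\alpha+e_*H^\alpha|\chi'(x)-\chi'(y)|\le([m]_\beta+Ce_*)\|x-y\|_2^\alpha .$$

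If neither point lies in a cube, then $\chi'(x)=\chi'(y)\in\{0,1\}$ and the bound is immediate.

(c) Let $\sigma(x)=\max_{|s|\le k}|\partial^sm(x)|^{1/(\beta-|s|)}$. For a cube in question, (a) bounds $\|m_Q\|_k$, so $\sigma\le Ch_Q$ on $Q$. The functions $m_Q$ are also equicontinuous. Hence $|m_Q|\ge\tau/2$ on a set of volume at least $1/C$, and $\sigma\ge(\tau/2)^{1/\beta}h_Q$ on the corresponding part of $Q$. After enlarging $C$,

$$\lambda(Q)\le C\lambda\{x\in Q:h_Q/C\le\sigma(x)\le Ch_Q\}.$$

Each $x$ belongs to at most $2\log_2C+1$ of the sets on the right. Summing over $Q$ proves (c).

(d) Suppose there are counterexamples with $\|g_j\|_\infty\to\infty$ and $\ell_j\to\infty$. By (a), a subsequence of $g_j/\|g_j\|_\infty$ converges in $C^k$ to some $P$ with $[P]_\beta=0$ and $\|P\|_\infty=1$. So $P$ is a nonzero polynomial. The subcubes containing zeros of $g_j$ lie in $\{|P|\le o(1)\}$, whose volume tends to zero. This is a contradiction. □

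**Lemma 6.** *Let $0<\Gamma'<\Gamma$. There are an admissible $\eta_1=(1+m_1)/2$, an open set $V\subset(0,1)^p$ and numbers $v,L>0$ such that*

$$m_1=0\text{ on }V,\qquad\lambda(V)>v,\qquad[m_1]_\beta<L<2M-2\|\eta_1\|_k,\qquad vL^\rho>\Gamma'.$$

**Proof:** Take an admissible $\eta_0=(1+m_0)/2$ with $v_0L_0^\rho>\Gamma'$, where $v_0=\lambda\{m_0=0\}$ and $L_0=2M-2\|\eta_0\|_k$. Pick $x_0$ with $|m_0(x_0)|\ge t_0$.

For $t<1$ close to 1, put $\widetilde m(x)=m_0(x_0+t(x-x_0))$. This keeps the value at $x_0$ and does not increase the $C^k$ norm of the regression function. It gives $[\widetilde m]_\beta\le t^\beta L_0$ and $\lambda\{\widetilde m=0\}\ge v_0-(1-t^p)$. Fix $L\in(t^\beta L_0,L_0)$.

Partition $U$ into dyadic cubes of side $H\to0$. By the Lebesgue density theorem, all but $o(1)$ of the zero set of $\widetilde m$ is covered by cubes in which it has relative measure $1-o(1)$, uniformly. For these cubes $e_*\to0$, by Lemma 5(a). In particular, they eventually avoid $x_0$.

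Let $m_1=(1-\chi^*)\widetilde m$, and let $V$ be the union of the interiors of their cores. By Lemma 5(b), all the claims hold once $1-t$ and $b$, and then $H$, are small enough. □

We will also use the following identity for positive $J,N,a$. It follows from $r(\gamma+2+\rho)=\gamma+1$:

$$\frac J{Na}=\Big(\frac J{Na^{\gamma+2}}\Big)^{1-r}\Big(\frac{Ja^\rho}N\Big)^r. \tag{3}$$

**Proof of Theorem 1:** We may assume $\Gamma>0$. Fix a prior with $0<c(\Lambda)<\infty$, numbers $c'\in(0,c)$ and $\vartheta>0$, and the objects of Lemma 6. Pick $x_0$ with $|m_1(x_0)|\ge t_0$.

Give the learner a Poisson number of observations, with mean $(1+\vartheta)n$. This number is below $n$ with probability exponentially small in $n\ge N$, so a lower bound in this model suffices. Put $N'=(1+\vartheta)N$. Define $H\to0$, $a$ and $J$ by

$$a=LH^\beta,\qquad c(\Lambda)\,vH^{-p}=c'N'a^{\gamma+2},\qquad J=\lfloor vH^{-p}\rfloor .$$

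For large $N$, a fixed compact subset of $V$ contains $J$ disjoint cubes $x_i+H[0,1)^p$.

*Regression function.* Draw $(\nu_i,g_i)_{i\le J}$ independently from $\Lambda$, and set

$$m=m_1+G,\qquad G(x)=a\sum_ig_i((x-x_i)/H).$$

The definition of $\mathcal G$ gives $[G]_\beta\le L$; its boundary condition handles pairs of points in different cubes. An increment of $\partial^sm$ can involve both summands only if one point lies in a cube and the other lies outside $V$. Such points are at least a fixed distance apart, while $\|G\|_k\to0$ and $[m_1]_\beta<L$. Hence, for large $N$, we have $[m]_\beta\le L$, and $(1+m)/2$ is a $[0,1]$-valued member of the Hölder ball.

*Feature distribution.* Draw points $u_{i1},u_{i2},\dots$ independently from $\nu_i/|\nu_i|$, arbitrarily if $\nu_i=0$. For an integer $q$, let $\nu_i^q$ put mass $|\nu_i|/q$ at each of the first $q$ points. Define

$$\Delta=\sup_t\Big|\frac1J\sum_i\nu_i^q\{|g_i|\le t\}-\mathbb E\nu\{|g|\le t\}\Big|.$$

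By convexity, $\mathbb E\Delta$ is at most its value $e_J$ at $q=1$. By Glivenko–Cantelli, $e_J\to0$. Choose $\tau\to0$ with $e_J=o(\tau^\gamma)$, and then $q\to\infty$ with $q\tau^\gamma\to0$.

*Discard* cube $i$ if $\nu_i^q\{|g_i|\le\tau\}>0$. Then

$$\mathbb E\big[|\nu_i|\mathbf 1\{i\text{ discarded}\}\big]\le q\,\mathbb E\nu_i^q\{|g_i|\le\tau\}\le q\,c(\Lambda)\tau^\gamma\to0. \tag{4}$$

On each retained cube, let $\mu$ be the image of $\nu_i^q/(N'a^2)$. These masses sum to $O(a^\gamma)$. Put the remaining mass at $x_0$.

We check Assumption 1. It is trivial for $t\in[t_0,1)$, and $\mu\{|m|\le t\}=0$ for $t\le a\tau$. For $a\tau<t<t_0$,

$$\mu\{|m|\le t\}\le\frac J{N'a^2}\big(c(\Lambda)+\Delta\tau^{-\gamma}\big)(t/a)^\gamma\le c'(1+o_P(1))\,t^\gamma .$$

So the random law belongs to $\mathcal P$ with probability $1-o(1)$.

*Risk in one cube.* Normalize the excess loss in cube $i$ by multiplying it by $N'a$. It is then at most $|\nu_i|\le w$. We claim that its mean is at least $B(\Lambda)-o(1)$, uniformly over $i$ and over classifiers.

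By (4), we may change the construction so that this one cube is never discarded. Drop the subscript $i$. Reveal $\nu$, $\nu^q$ and the parameters of all other cubes to the learner. Then $g$ has law $\Lambda(\cdot\mid\nu)$, and the data outside the cube are uninformative.

Write $(u_l,S_l)$ for the rescaled observations in the cube. By Lemma 1, their likelihood ratio against $g=0$ is $\mathcal L(g)=\prod_l(1+ag(u_l)S_l)$. The Bayes risk is therefore

$$B_n=\mathbb E_0\int\min_\pm\Big\{\int g_\pm(u)\,\mathcal L(g)\,\Lambda(dg\mid\nu)\Big\}\nu^q(du),$$

where $\mathbb E_0$ averages over $\nu$, $\nu^q$ and data generated with $g=0$.

Fix $\iota\in(0,1)$. Bernstein polynomials of a fixed degree give approximants $\bar g=\sum_{j\le j_0}\mathbf g_j\phi_j$ with $|\bar g|\le1$, $|g-\bar g|\le\iota$ on $U$, and bounded coefficient vectors $\mathbf g$, uniformly over $\mathcal G$. The Poisson exponential formula gives

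$$\mathbb E_0[\mathcal L(g)\mathcal L(g')\mid\nu,\nu^q]=\exp\nu^q(gg').$$

So $\mathcal L(g)-\mathcal L(\bar g)$ has conditional second moment at most $C_w\iota$. Replacing $g$ by $\bar g$ in the integrand thus changes $B_n$ by at most $C_w\sqrt\iota$.

Condition on $\nu$ and its sequence of sampled points. Almost surely $\nu^q\to\nu$ weakly. Let $\Sigma=(\nu(\phi_j\phi_{j'}))_{j,j'\le j_0}$ and $\widehat Z_j=a\sum_l\phi_j(u_l)S_l$. The vector $\widehat Z$ is centred compound Poisson. Its coordinates have jumps at most $a$, and its covariance tends to $\Sigma$. Hence it converges in law to $Z^0\sim\mathcal N(0,\Sigma)$.

Also, $a^2\sum_l\phi_j(u_l)\phi_{j'}(u_l)S_l^2$ has mean $\nu^q(\phi_j\phi_{j'})$ and variance at most $a^2w$. Expanding the logarithm gives, uniformly in $g$,

$$\log\mathcal L(\bar g)=\mathbf g^\top\widehat Z-\tfrac12\mathbf g^\top\Sigma\mathbf g+o_P(1).$$

By the continuous mapping theorem and Fatou's lemma,

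$$\liminf B_n\ge\mathbb E\int\min_\pm\Big\{\int\bar g_\pm(u)\,e^{\mathbf g^\top Z^0-\mathbf g^\top\Sigma\mathbf g/2}\,\Lambda(dg\mid\nu)\Big\}\nu(du)-C_w\sqrt\iota .$$

This expectation is the Bayes risk for classifying $\bar g$ from $\nu$ and an $\mathcal N(\Sigma\mathbf g,\Sigma)$ vector. That vector is within total variation $\|g-\bar g\|_{L^2(\nu)}\le\iota\sqrt w$ of $(Z_j)_{j\le j_0}$. The losses for $g$ and $\bar g$ differ by at most $w\iota$. So the expectation is at least $B(\Lambda)-C_w\iota$, and letting $\iota\to0$ proves the claim.

*Conclusion.* Sum over the cubes. The normalized losses are bounded, so restricting to laws in $\mathcal P$ costs $o(1)$ per cube. By (3), the minimax risk is at least

$$\frac J{N'a}\big(B(\Lambda)-o(1)\big)=\Big(\frac{c'}{c(\Lambda)}\Big)^{1-r}\Big(\frac{vL^\rho}{N'}\Big)^r\big(B(\Lambda)-o(1)\big).$$

Let $c'\uparrow c$, $\vartheta\downarrow0$ and $\Gamma'\uparrow\Gamma$, and take the supremum over $\Lambda$. □

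**Proof of Theorem 2:** By Theorem 1 and Lemma 2, it suffices to prove the upper bound and $0<K<\infty$. Take any sequence of sample sizes, channels and laws in $\mathcal P$ such that $N\to\infty$ and $N^r\mathbb ED(\widehat f_{nn})$ has a limit in $[0,\infty]$. We bound this limit, passing to subsequences freely.

By Arzelà–Ascoli, we may assume that $\eta\to\eta_0$ in $C^k$. The limit is admissible. Fix a rational $\vartheta\in(0,1/4)$ and put

$$L=2M-2\|\eta_0\|_k+\vartheta,\qquad v=\lambda\{\eta_0=\tfrac12\}+\vartheta .$$

Eventually $[m]_\beta\le L-\vartheta/2$. Also $\lim_{\vartheta\to0}vL^\rho\le\Gamma$.

*Validation.* There are $O(T^4N)$ indices, and $n_3I\ge N/T$. Apply Lemma 3 conditionally on the observations outside the third part. Since $r<(\gamma+1)/(\gamma+2)$, every candidate $\widehat f$ satisfies

$$\mathbb ED(\widehat f_{nn})\le(1+\vartheta)\mathbb ED(\widehat f)+o(N^{-r}). \tag{5}$$

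Every fixed configuration is eventually available. We may therefore choose one that depends on the subsequence.

For a small constant $\xi$, take $h\in(\xi N^{-1/d}/2,\ \xi N^{-1/d}]$, $k'=k$ and $|\beta'-\beta|\le1/T$. Then $h_Q^{\beta'}/h_Q^\beta\in[1/e,e]$ whenever $h_Q\ge h$. In each coordinate, the strips belonging to different offsets are disjoint. So we can choose $\omega$ with $\mu(E_\omega)\le p/N$.

*Polynomial codes.* We use the successive quantization of Kolmogorov & Tikhomirov (1959). By Whitney's theorem (Stein, 1970, Chapter VI), $m$ extends to $\mathbb R^p$ with $\|m\|_k+[m]_\beta\le C(\beta,p,M)$. Its Taylor polynomial $T_Q$ of degree $k$ at $x_Q$ is within $Ch_Q^\beta$ of $m$ on $Q$.

Define $z_{Q,s}$ by rounding the coefficients of $(T_Q-P_{\operatorname{parent}(Q)})/h_Q^{\beta'}$ in the variable $(x-x_Q)/h_Q$. Whatever the parent polynomial is, this gives

$$\sup_Q|m-P_Q|\le C_1h_Q^\beta. \tag{6}$$

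Applying (6) to the parent gives $|T_Q-P_{\operatorname{parent}(Q)}|\le Ch_Q^\beta$ on $Q$. This also holds at the root. By equivalence of norms on polynomials, $|z_{Q,s}|\le A$. The constants $C_1$ and $A$ depend only on $\beta,p,M$.

The logarithm of the number of codes is at most $C(A,k,p)(1+\zeta h^{-p})$. Choose $\xi$, and then $\zeta$, so small that eventually

$$\frac pN+c\,(C_1h^\beta+1/N)^{\gamma+1}\le\vartheta N^{-r} \tag{7}$$

and

$$\mathbb ED(\widehat f)\le(1+\vartheta)\mathbb ED(f_0)+\vartheta N^{-r} \tag{8}$$

for the network $f_0$ of any nonrandom code. For (8), apply Lemma 3 conditionally on the first part of the sample, and use $(h^{-p}/N)^{(\gamma+1)/(\gamma+2)}\le C_\xi N^{-r}$.

*The constant $K$.* If we take $\zeta=2^{p+1}$ instead, the full tree with $P_Q$ on every cell is a code. The same bounds then give $\sup_{\mathcal P}\mathbb ED(\widehat f_{nn})=O(N^{-r})$. Theorem 1, applied with an $M$ for which $\Gamma>0$, yields $K<\infty$. For $K>0$, take $\nu$ to be a point mass and $g=\pm g_0$ with equal probabilities, where $g_0\in\mathcal G$ is nonzero at that point. We now return to the small $\zeta$.

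*Choice of scale.* Let $\iota>0$ be small and $\ell_1$ large. They depend only on $\zeta$ and $p$, and are specified in (9). Choose $b\le\iota/(2p)$, and put $a=LH^\beta$ and $N_1=n_1I$.

Call a block $Q\subset U$ *flat* if $\|m_Q\|_\infty\le\tau$, *steep* if $\|m_Q\|_\infty\ge1/\tau$, and *intermediate* otherwise. By Lemma 5(a), $\|m_Q\|_k$ is uniformly small on flat blocks when $\tau$ is small. Apply Lemma 5(b) to $m_Q$ and the single cube $U$. Since $\chi$ vanishes near $\partial U$, we can fix $\tau<\min(1,\tau_0)$ such that

$$g_Q:=\chi m_Q/L\in\mathcal G\qquad\text{for every flat block}.$$

On the core, $m(x)=a\,g_Q((x-x_Q)/H)$.

Consider the first $\lceil C_\tau/\iota\rceil$ powers of two above $\max(\ell_0,\ell_1,1/b)$. By Lemma 5(c), for one such $\ell$ the intermediate blocks have total volume at most $\iota$. Pass to a subsequence on which this $\ell$ is constant.

For a flat block, let $\nu_Q$ be the image of $N_1a^2\mu|_{Q^\circ}$ under $x\mapsto(x-x_Q)/H$. Assumption 1 gives

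$$\sum_{Q\text{ flat}}|\nu_Q|\le cNa^2H^{\beta\gamma}\le cL^2(\ell\xi)^dH^{-p}.$$

So we can fix $w$ such that the flat blocks with $|\nu_Q|>w$ have volume at most $\iota$. Call the other flat blocks *good*.

*A short code.* Mark the following five groups of cells:

1. cells in blocks that meet $U$ but are not contained in it;
2. cells in intermediate blocks;
3. cells that lie in a steep block and contain a zero of $m$;
4. cells in flat blocks that are not good;
5. cells of good blocks outside the cores.

Each group eventually has volume at most $\iota$. For the third group this is Lemma 5(d).

Form a tree by splitting every cube of side greater than $H$, and every cube of side greater than $h$ that contains a marked cell. At most $\min(5\iota,2^{p-jp})h^{-p}$ cubes of side $2^jh$ contain a marked cell. Bound the minimum by the geometric mean and sum over $j$. The number of nodes is then at most

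$$1+C_p(\ell_1^{-p}+\sqrt\iota)\,h^{-p}\le1+\zeta h^{-p}, \tag{9}$$

where the inequality holds by the choice of $\iota$ and $\ell_1$.

On marked cells, select $P_Q$. Any other leaf that meets $U$ lies either in a steep block or in the core of a good block. In the first case $m$ has constant sign on the leaf, and we select that sign. In the second case we select $F_{\rm loc}$. Select 1 on all remaining leaves.

By (6), (7) and Lemma 4, the network $f_0$ of this code satisfies

$$D(f_0)\le\vartheta N^{-r}+\frac1{N_1a}\sum_{Q\text{ good}}\Psi_{1/N}(\nu_Q,g_Q,\widehat O_Q), \tag{10}$$

where

$$\Psi_t(\nu,g,O)=\int|g(u)|\,\mathbf 1\{\psi(u,O)g(u)\le t\}\,\nu(du).$$

*The limiting prior.* Good blocks lie in $\{|2\eta_0-1|\le o(1)\}$. So eventually there are at most $J=\lfloor vH^{-p}\rfloor$ of them. Pad the list of pairs $(\nu_Q,g_Q)$ to length $J$ with pairs $(0,0)$, whose statistics are set to zero. Let $\Lambda_n$ be the empirical law of this list. It does not depend on $\psi$.

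By compactness, along a subsequence,

$$\Lambda_n\Rightarrow\Lambda,\qquad\delta/a\to\varsigma\in(0,\infty),\qquad N_1a^{\gamma+2}/J\to z_0\in(0,\infty).$$

For fixed $t$, Assumption 1 eventually gives $\int\nu\{|g|<t\}\,d\Lambda_n\le cN_1a^2(at)^\gamma/J$. The integrand is lower semicontinuous in $(\nu,g)$, so $c(\Lambda)\le cz_0$. The definition of $K$ and identity (3) now give

$$B(\Lambda)\le K(cz_0)^{1-r},\qquad N^r\frac J{N_1a}\to z_0^{\,r-1}\Big(\frac{vL^\rho}{1-\vartheta}\Big)^r. \tag{11}$$

The first bound also holds if $c(\Lambda)=0$, because then $\nu=0$ almost surely.

*The limiting observation.* By Lemma 1, the following hold uniformly over good blocks:

- $Ia^2\sum_i\phi_j(u_i)$ has mean $\nu_Q(\phi_j)$ and variance at most $a^2w$.
- The sums $a\sum_i\phi_j(u_i)S_i$ have means $\nu_Q(\phi_jg_Q)$ and covariances $\nu_Q(\phi_j\phi_{j'})+O(a+1/n_1)$. They are sums of $n_1$ independent terms, each bounded by $a\to0$.

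Choose one of the $J$ list entries uniformly at random. By Lindeberg's theorem, any finite set of its statistics has the corresponding Gaussian limit along every convergent sequence of pairs $(\nu_Q,g_Q)$. The Gaussian law depends continuously on the pair, and the pairs range over a compact set. The truncation at $N$ is immaterial by tightness. Hence, in the product topology,

$$(\nu_Q,g_Q,\widehat O_Q)\Rightarrow(\nu,g,O'),\qquad O'=(\varsigma^2\nu(\phi_j),\ \varsigma Z_j)_{j\ge1},$$

with $(\nu,g)\sim\Lambda$.

The observations $O'$ and $O$ determine each other. Take a $\pm1$-valued rule based on $O'$ whose risk is close to $B(\Lambda)$. Under the finite measure induced on $(u,O')$, this rule is a limit in measure of continuous functions of finitely many coordinates. It is therefore also a limit in measure of rational ReLU networks. So we can choose $\psi$ with

$$\mathbb E\Psi_0(\nu,g,O')\le B(\Lambda)+\vartheta z_0^{1-r}.$$

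For fixed $t$, the function $\Psi_t$ is bounded and upper semicontinuous, because its indicator is a decreasing limit of continuous functions. Apply the portmanteau theorem for fixed $t>0$, and then let $t\downarrow0$. This gives

$$\limsup\frac1J\sum_{Q\text{ good}}\mathbb E\Psi_{1/N}(\nu_Q,g_Q,\widehat O_Q)\le B(\Lambda)+\vartheta z_0^{1-r}.$$

By (10) and (11),

$$\limsup N^r\mathbb ED(f_0)\le\vartheta+(Kc^{1-r}+\vartheta)\Big(\frac{vL^\rho}{1-\vartheta}\Big)^r.$$

Insert this into (8) and (5), and let $\vartheta\downarrow0$. We obtain $\lim N^r\mathbb ED(\widehat f_{nn})\le Kc^{1-r}\Gamma^r=C^*$.

Finally, the chosen $h$ eventually satisfies $h^{-p}\le TN^{p/d}$. So the proof also covers the restricted procedure, whose size bound follows from Lemma 4 and $C_{\mathfrak a}\le T$. □

**Proof of Corollary 1:** Both comparisons follow from Theorems 1 and 2. It remains to compute $I$ for $q_\pm(t)=\frac\epsilon4e^{-\epsilon|t\mp1|/2}$. We use $1-I=\int2q_+q_-/(q_++q_-)$. The region $|t|>1$ contributes $2/(1+e^\epsilon)=1-\kappa_\epsilon$. The region $|t|\le1$ contributes

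$$\frac\epsilon4e^{-\epsilon/2}\int_{-1}^1\frac{dt}{\cosh(\epsilon t/2)}=e^{-\epsilon/2}\arctan\sinh(\epsilon/2).\qquad\square$$

**Proof of Proposition 1:** Put $g=m/\delta$, $g^*=\operatorname{clip}g$ and $Z=\widetilde Y/(\kappa_\epsilon\delta)$, so that $\mathbb E[Z\mid X]=g(X)$. For $|f|\le1$, let

$$W_f=(f(X)-Z)^2-(g^*(X)-Z)^2,\qquad\mathcal E(f)=\mathbb EW_f.$$

The conditional mean of $W_f$ is $(f-g)^2-(g^*-g)^2$. It is always at least $(f-g^*)^2$. It is at least $|g|$ where $|g|\ge1$ and $f$ has the wrong sign. Hence

$$D(f)\le C\delta^{\gamma+1}+\delta\,\mathcal E(f),\qquad|W_f|\le\frac8{\kappa_\epsilon\delta},\qquad\mathbb EW_f^2\le\frac{16\,\mathcal E(f)}{\kappa_\epsilon^2\delta^2}.$$

Schmidt-Hieber (2020, Theorem 5) gives a network $\widetilde m$ with $\|\widetilde m-m\|_\infty\le\delta$, depth $O(\log n)$ and $O(\delta^{-\rho}\log n)$ nonzero parameters in $[-1,1]$. For suitable constants in $L_n$ and $P_n$, the function $f_0=\operatorname{clip}(\widetilde m/\delta)$ then belongs to $\mathcal F^{NN}(L_n,P_n)$. It equals $g^*$ where $|m|\ge2\delta$, so $\mathcal E(f_0)\le9\mu\{|m|<2\delta\}\le C\delta^\gamma$.

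By Lemma 5 of the same paper, the class has a uniform $1/n$-net of log-cardinality $O(P_nL_n\log n)$. Passing to the net changes $W_f$ by at most $4/(n\kappa_\epsilon\delta)\le4/(N\delta^2)$. Bernstein's inequality on the net, used as in Lemma 3, gives

$$\mathbb E\,\mathcal E(\widehat f)\le C\Big(\mathcal E(f_0)+\frac{\delta^{-\rho}\log^3n}{N\delta^2}\Big)\le C\delta^\gamma .$$

Therefore $\mathbb ED(\widehat f)\le C\delta^{\gamma+1}=C(\log^3n/N)^r$. □
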